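\documentclass[12pt, reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rd}{\mathbb R^d}

\begin{document}
\title[A lookup table for halfspace depth]{A lookup table for approximating the halfspace depth of a point in a convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The halfspace depth of a point in a convex body $K\subset\Rd$ is the least fraction of the volume of $K$ that a hyperplane through the point can cut off. An $\eps$-approximate depth query asks for this number up to a factor of $1-\eps$ when it exceeds $\eps$, and for the value $\eps$ otherwise. Using the Hilbert geometry of $K$, Gupta and Narayanan showed that, for fixed $d$, such queries can be answered in $O(\eps^{-2}\ln^2(1/\eps))$ time with $O(\eps^{-(5d+1)/2})$ storage.

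We give a short, elementary proof of their theorem, which also lowers the query time to $O(\ln(1/\eps))$ and the storage to $O(\eps^{-2d})$. In suitable affine coordinates, $K$ lies in a fixed cube and its depth function is Lipschitz with a constant depending only on $d$. It then suffices to tabulate the depth on a uniform grid. As in the original theorem, the cost of preprocessing is not counted.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Membership queries for convex bodies}
A basic task in computational geometry is to store a convex body $K\subset\Rd$ so that one can quickly tell whether a query point belongs to it. In the approximate version, either answer is accepted for points within distance $\eps\cdot\operatorname{diam}(K)$ of the boundary. The grid construction of Bentley, Faust, and Preparata \cite{BFP82} solves this problem with $O(1/\eps^{d-1})$ storage. Arya, da Fonseca, and Mount \cite{AFM17} reduced the storage to $O(1/\eps^{(d-1)/2})$, with query time $O(\ln(1/\eps))$, by using ellipsoids adapted to the shape of $K$. Abdelkader and Mount \cite{AbMo18,AbMo24} later obtained the same bounds from coverings in the Hilbert metric of $K$.

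Gupta and Narayanan \cite{GN} carried the Hilbert geometric approach over to a finer problem, that of estimating how deep a query point lies in $K$. We show that a plain grid is enough to prove their theorem, and that it gives better bounds.

\subsection{Halfspace depth in a convex body}
Let $K\subset\Rd$ be an \emph{open convex body}, that is, a nonempty bounded open convex set, and write $|\cdot|$ for Lebesgue measure. The \emph{halfspace (or Tukey) depth} of $q\in\Rd$ in $K$ is
\[
D_K(q)=\inf_{v\neq 0}\frac{|K\cap H(q,v)|}{|K|},
\qquad\text{where } H(q,v)=\{z\in\Rd:\langle v,z-q\rangle\geq 0\}.
\]
The survey \cite{NSW19} describes the role of this function in statistics and in convex geometry.

\subsection{Approximate depth queries}
Let $\eps\in(0,1/3)$. Following \cite{GN}, we say that a data structure answers the \emph{$\eps$-approximate depth query} ($\eps$-ADQ) for $K$ if, for every $q\in\Rd$, its output $\mathfrak D(q)$ satisfies
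\begin{equation}\label{E:ADQ}
\begin{cases}
\mathfrak D(q)=\eps, & \text{if } D_K(q)\leq\eps,\\
(1-\eps)\,D_K(q)\leq \mathfrak D(q)\leq (1-\eps)^{-1}D_K(q), & \text{if } D_K(q)>\eps.
\end{cases}
\end{equation}
We use the usual real RAM model: a number occupies one unit of storage, and an arithmetic operation, comparison, or memory access takes one unit of time. The floor function is not needed. As in \cite{GN}, the question is whether the data structure exists, and the time needed to build it is not counted.

\begin{theorem}\label{T:ADQ}
Let $d\geq 1$. For every open convex body $K\subset\Rd$ and every $\eps\in(0,1/3)$, the $\eps$-ADQ for $K$ can be answered by a deterministic data structure with
\[
\text{Storage space}: O\left(\frac{1}{\eps^{2d}}\right)\qquad
\text{Query time}: O\left(\ln\frac1\eps\right),
\]
where the implied constants depend on $d$ alone.
\end{theorem}

The main theorem of Gupta and Narayanan \cite[Theorem 1.1]{GN} is the same statement with storage space $O(\eps^{-(5d+1)/2})$ and query time $O(\eps^{-2}\ln^2(1/\eps))$. Since $2d<(5d+1)/2$, it follows from Theorem~\ref{T:ADQ} in every dimension. In particular, neither of their bounds is sharp, a point that they had left open. We do not claim that the exponent $2d$ is optimal.

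\subsection{Membership queries for depth-trimmed regions}
For $\de\in(0,1/2]$, the \emph{$\de$-depth-trimmed region} ($\de$-DTR) of $K$ is the set
\[
K_\de=\{q\in\Rd: D_K(q)\geq\de\},
\]
known in convex geometry as a convex floating body. For $\eps\in(0,1)$, the \emph{$\eps$-approximate membership query} ($\eps$-AMQ) for the $\de$-DTR requires the answer ``Yes'' on $K_\de$ and the answer ``No'' outside $K_{(1-\eps)\de}$. A related weak membership problem was treated by Anderson and Rademacher \cite{AnRa20} by random sampling.

Gupta and Narayanan deduce their main theorem from a data structure for the $\eps$-AMQ with storage space $O(\eps^{-d}\de^{-(3d-1)/2})$ and query time $O((\eps\de)^{-1}\ln(1/\de))$; see \cite[Theorem 3.1]{GN}. Our proof skips this step, but the same grid recovers their result; see Theorem~\ref{T:AMQ}.

\subsection{Our techniques and their origins}
The proof in \cite{GN}, which is the only earlier one known to us, covers each of a sequence of regions $K_\de$ by Macbeath ellipsoids. A query walks along a ray through such a cover, and a binary search runs over the levels $\de$. The analysis rests on a comparison of $K_\de$ with Hilbert metric balls, and on the volume growth theorems for these balls due to Tholozan \cite{Th17} and Vernicos \cite{Ve13}.

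We use none of these tools. Relative accuracy is required in \eqref{E:ADQ} only at depths above $\eps$, so an additive error of $\eps^2$ is affordable. After an affine change of coordinates, the depth varies by at most $\eps^2$ on cubes of side comparable to $\eps^2$, and $O(\eps^{-2d})$ such cubes cover $K$. We store the infimum of the depth on each cube. The resulting estimate is never too large, so the first condition in \eqref{E:ADQ} is met exactly.

The ingredients have precedents. The proof of \cite[Lemma 4.1]{GN} contains a slab estimate that amounts to a Lipschitz bound for $D_K$ in John's position, and it is used there to choose the size of the ellipsoids. Our observation is that a bound of this kind already solves the whole problem. Indeed, those ellipsoids have Euclidean diameter $O(\eps\de)$, so nothing is lost by using cubes of that diameter instead. We prove our own Lipschitz bound by placing a homothetic copy of $K$ in the overlap of two translates of $K$, a device of Rogers and Shephard \cite{RoSh57}. The choice of coordinates by maximizing a determinant is the classical argument behind Auerbach's lemma. Grids are standard for membership queries \cite{BFP82}, and one-sided estimates stored in quadtrees are used in \cite{AKS20} for a different notion of depth, in arrangements.

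\subsection{Organization of the paper}
Section~\ref{S:prelim} contains two geometric lemmas. Theorem~\ref{T:ADQ} is proved in Section~\ref{S:ADQ}, and depth-trimmed regions are treated in Section~\ref{S:AMQ}. The proofs use no result from the works cited above.

\section{Mathematical preparation}\label{S:prelim}

We write $o$ for the origin, $e_1,\dots,e_d$ for the standard basis of $\Rd$, $\overline K$ for the closure of $K$, and $\|x\|_1=|x_1|+\dots+|x_d|$. An invertible affine map $A$ multiplies all volumes by the same factor, and it maps the halfspaces with $q$ on their boundary bijectively to those with $Aq$ on their boundary. Hence
\begin{equation}\label{E:affine}
D_{AK}(Aq)=D_K(q)\qquad\text{for all } q\in\Rd.
\end{equation}
We may therefore choose coordinates freely.

\begin{lemma}\label{L:position}
For every open convex body $K\subset\Rd$, there is an invertible affine map $A$ such that
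\[
\{o,e_1,\dots,e_d\}\subset\overline{AK}\subset[-1,1]^d.
\]
\end{lemma}

\begin{proof}
By compactness, there is a simplex of largest volume with vertices in $\overline K$. Its volume is positive because $K$ is open and nonempty. Let $A$ send its vertices to $o,e_1,\dots,e_d$. These points then span a simplex of largest volume in $\overline{AK}$. Replacing the vertex $e_i$ by a point $x\in\overline{AK}$ multiplies its volume by
\[
|\det(e_1,\dots,e_{i-1},x,e_{i+1},\dots,e_d)|=|x_i|.
\]
Thus $|x_i|\leq 1$ for every $i$.
\end{proof}

In these coordinates, the depth has a Lipschitz constant that does not depend on the body.

\begin{lemma}\label{L:Lip}
Let $K\subset\Rd$ be an open convex body with $o,e_1,\dots,e_d\in\overline K$. Then
\[
|D_K(p)-D_K(q)|\leq d\,\|p-q\|_1\qquad\text{for all } p,q\in\Rd.
\]
\end{lemma}

\begin{proof}
By changing one coordinate at a time, and exchanging $p$ and $q$ if necessary, we may assume that $p=q+te_i$ with $t\geq 0$. Since $0\leq D_K\leq 1$, we may also assume that $t<1$.

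Let $L=(1-t)K$. As $K$ is open and convex and $o,e_i\in\overline K$, both $L$ and $L+te_i$ lie in $K$. Each of them covers all of $K$ except for a set of volume
\[
\bigl(1-(1-t)^d\bigr)|K|\leq dt\,|K|.
\]
Fix $v\neq 0$. Translation by $te_i$ maps $L\cap H(q,v)$ onto $(L+te_i)\cap H(p,v)$, so these two sets have the same volume, say $w$. It follows that $|K\cap H(q,v)|$ and $|K\cap H(p,v)|$ both lie between $w$ and $w+dt\,|K|$, and so differ by at most $dt\,|K|$. Dividing by $|K|$ and taking infima over $v$ gives $|D_K(p)-D_K(q)|\leq dt$.
\end{proof}

\section{An algorithm for answering the $\eps$-ADQ for $K$}\label{S:ADQ}

All that we need is an estimate of the depth from below, with a small additive error.

\begin{proposition}\label{P:table}
For every open convex body $K\subset\Rd$ and every $\eta\in(0,1/2]$, there is a deterministic data structure of size $O(\eta^{-d})$ that, given $q\in\Rd$, returns in $O(\ln(1/\eta))$ time a number $m(q)$ with
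\begin{equation}\label{E:additive}
D_K(q)-\eta\leq m(q)\leq D_K(q).
\end{equation}
The implied constants depend on $d$ alone.
\end{proposition}

We first deduce the main theorem, and then prove the proposition.

\begin{proof}[Proof of Theorem~\ref{T:ADQ}]
Apply Proposition~\ref{P:table} with $\eta=\eps^2$, and report
\[
\mathfrak D(q)=\max\{\eps,\,m(q)\}.
\]
The storage space and query time are as claimed. If $D_K(q)\leq\eps$, then $m(q)\leq\eps$ by \eqref{E:additive}, so $\mathfrak D(q)=\eps$. If $D_K(q)>\eps$, then \eqref{E:additive} gives
\[
(1-\eps)\,D_K(q)\leq D_K(q)-\eps^2\leq m(q)\leq \mathfrak D(q)\leq D_K(q).
\]
Thus \eqref{E:ADQ} holds in both cases.
\end{proof}

\subsection{The data structure and the algorithm}
Let $A$ be the map given by Lemma~\ref{L:position}, and let $N=2^k$ be the power of two with
\[
\frac{2d^2}{\eta}\leq N<\frac{4d^2}{\eta}.
\]
Partition the cube $Q=[-1,1)^d$ into $N^d$ half-open cubes of side $2/N$, called \emph{cells}. We store
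\begin{itemize}
\item[(a)] the integer $k$ and the coefficients of $A$;
\item[(b)] an array that holds, for each cell $C$, the number $m_C=\inf\{D_{AK}(y):y\in C\}$.
\end{itemize}
Given a query point $q$, compute $x=Aq$. If $x\notin Q$, return $m(q)=0$. Otherwise, find the cell $C$ containing $x$ by bisecting $k$ times in each coordinate, and return $m(q)=m_C$.

\subsection{Analysis: correctness}
By \eqref{E:affine}, we have $D_K(q)=D_{AK}(x)$.

If $x\notin Q$, then $|x_i|\geq 1$ for some $i$. Since $AK\subset[-1,1]^d$, one of the halfspaces $H(x,\pm e_i)$ meets $AK$ in volume zero. Hence $D_{AK}(x)=0=m(q)$.

If $x$ lies in the cell $C$, then $m_C\leq D_{AK}(x)$ by definition. Every $y\in C$ satisfies $\|x-y\|_1\leq 2d/N\leq\eta/d$, so Lemma~\ref{L:Lip}, applied to $AK$, gives $D_{AK}(y)\geq D_{AK}(x)-\eta$. Taking the infimum over $y\in C$ yields $m_C\geq D_{AK}(x)-\eta$. This proves \eqref{E:additive}.

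\subsection{Analysis: storage space and query time}
The array has $N^d<(4d^2/\eta)^d$ entries, and $d^2+d+1$ further numbers are stored. A query takes $O(d^2)$ operations to compute $x$ and test whether $x\in Q$. It then performs $dk$ bisection steps, whose outcomes are the binary digits of the address of $m_C$ in the array. Since $k<\log_2(4d^2/\eta)$, the query time is $O(\ln(1/\eta))$. This completes the proof of Proposition~\ref{P:table}, and hence of Theorem~\ref{T:ADQ}. \qed

\begin{remark}
If the floor function is available at unit cost, the cell containing $x$ can be read off from the integers $\lfloor N(x_i+1)/2\rfloor$, $1\leq i\leq d$. A query then takes $O(d^2)$ operations, whatever the accuracy.
\end{remark}

\section{An algorithm for answering the $\eps$-AMQ for the $\de$-DTR of $K$}\label{S:AMQ}

The same table, with a different value of $\eta$, answers membership queries for depth-trimmed regions.

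\begin{theorem}\label{T:AMQ}
For every open convex body $K\subset\Rd$, every $\de\in(0,1/2]$, and every $\eps\in(0,1)$, the $\eps$-AMQ for the $\de$-DTR of $K$ can be answered by a deterministic data structure with
\[
\text{Storage space}: O\left(\frac{1}{\eps^{d}\,\de^{d}}\right)\qquad
\text{Query time}: O\left(\ln\frac{1}{\eps\,\de}\right),
\]
where the implied constants depend on $d$ alone.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{P:table} with $\eta=\eps\de$, and answer ``Yes'' exactly when $m(q)\geq(1-\eps)\de$. If $q\in K_\de$, then $m(q)\geq\de-\eps\de$, and the answer is ``Yes.'' If $q\notin K_{(1-\eps)\de}$, then $m(q)\leq D_K(q)<(1-\eps)\de$, and the answer is ``No.''
\end{proof}

Theorem~\ref{T:AMQ} implies \cite[Theorem 3.1]{GN}, because $d\leq(3d-1)/2$ for $d\geq 1$, while $\ln(1/(\eps\de))\leq 1/(\eps\de)$ and $\ln(1/\de)\geq\ln 2$.

\end{document}
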